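# Joint Scoring Rules for One Expert: Zero-Sum Competition Replaces Utility Specification

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who lets an expert agent choose an action would like to reward it for good outcomes. This normally means specifying a utility function in advance, or judging the outcome afterwards, when the action may have corrupted that judgment. Hudson (2025) avoids both through zero-sum competition, but needs two agents who know the consequences of every action. We show that for an expected utility maximizer, one expert is enough. Both agents must know the principal's preferences, but the competitor need not know any consequences or see the action. The principal answers at most one yes-or-no question, before the action is taken. In every equilibrium, the expert then takes the best action given its private information.

We give two such mechanisms. The first has the expert simulate one outcome, and applies when the competitor knows no more than the expert. The second allows arbitrary information on both sides and asks nothing in equilibrium, but its honest strategies take time polynomial in the number $N$ of outcomes. In both, an $\epsilon$-equilibrium has regret at most $2\epsilon$.

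We further prove that competition is necessary. If the agents share one bounded score and a constant optimization error must be tolerated, the principal has to evaluate $\Omega(N)$ outcomes once there are enough actions, and $N^{\Omega(1)}$ even with two actions. This holds for all randomized, interactive mechanisms that consult her only before acting.

## 1 Introduction

AI systems may come to understand the consequences of our options much better than we do. To benefit, we need a score that is highest when such a system chooses what we would want. The two obvious scores are both troublesome. A utility function written in advance must be right about every outcome the system might bring about. A rating given afterwards is part of the world the action has changed, so it can be raised by misleading or altering the rater (Everitt et al. 2021).

Conditional predictions offer a third route. The principal compares forecasts while her judgment is intact, and the agent is scored only for accuracy. A lone agent will then steer her towards actions that are easy to predict (Othman and Sandholm 2010). Hudson (2025) showed that a second agent in zero-sum competition removes this incentive.

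That result assumes that both agents know the outcome distribution of every action, and that the principal can compare whole distributions. The most worrying case looks different. There is one most capable system, with no equal to check it. Its actions may be too complicated to interpret, and the outcomes too numerous to list. We ask whether competition still helps.

### 1.1 Our Contribution

Our main result is an exponential separation between competing and non-competing agents, in a model where the principal can only be consulted before the action is taken.

With competition, one question suffices. In our *simulation rule*, the principal rates one outcome imagined by the expert. A critic is later shown either the imagined outcome or the real one, and guesses which it is. If both agents know the principal's preferences and the critic has no information that the expert lacks, every equilibrium selects the best action given the expert's information (Theorem 2). Our *audit rule* drops the restriction on information, using much more computation and only $O(\log N\log\log N)$ bits of messages beyond one random threshold. In equilibrium it pays the expert an unbiased sample of the principal's utility for the real outcome, without asking her anything (Theorem 3).

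Without competition, incentives are necessarily weak. Suppose any number of agents share a score in $[0,1]$, there are $m$ actions, and the principal evaluates $k$ outcomes. Then the optimization error that can be tolerated is $O(k/N+1/m)$, which is tight when $m\ge N$. Even with two actions, a constant tolerance requires $k=N^{\Omega(1)}$ (Theorem 4). Our two rules have constant tolerance with $k=1$.

Supplementary results cover learning agents, imperfect simulators, preferences that neither agent knows, and Lipschitz preferences outside expected utility.

### 1.2 Related Work

There are two standard ways around the impossibility result of Othman and Sandholm (2010). Chen et al. (2011) randomize over all actions, and Oesterheld and Conitzer (2020) pay the expert a share of realized utility. Theorem 4 shows that neither approach, nor any combination, gives robust incentives when outcomes are numerous and few can be evaluated. Wang and Pfeiffer (2023) instead score against a proxy signal about the consequences, which we do not assume exists.

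The closest works are Hudson (2025) and Hudson, Sosis, and Petrov (2026). The latter handles large outcome spaces by eliciting decision-relevant partitions, and also separates one agent from two. Both papers give the two agents the same beliefs about every action. Babichenko (2026) studies tests that identify the better informed of two agents, and finds a conflict between that goal and welfare. We do not try to identify the expert.

Our constructions use known tools. Guessing between real and generated samples is the game of Goodfellow et al. (2014). Related games appear in apprenticeship learning (Syed and Schapire 2007), sample elicitation (Wei et al. 2021), and simulator learning (Dann, Mansour, and Mohri 2026). The expected score of the simulation rule has the form of a doubly robust estimator (Dudík, Langford, and Li 2011), with each agent controlling one of its two models. Feedback on hypothetical behavior or simulated outcomes is used by Reddy et al. (2020), Uesato et al. (2020), and Liang et al. (2025). There the designer controls how the hypothetical is generated, while we let the expert supply it.

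The audit rule is related to debate (Irving, Christiano, and Amodei 2018), except that the judge leaves before the disputed outcome is known. It combines a refereed form of the sum-check protocol (Lund et al. 1992; Feige and Kilian 1997) with the secret-point lookup protocol of Chakrabarti et al. (2015). To our knowledge, the resulting incentive guarantees and the lower bound are new.

## 2 Background and Definitions

Let $\mathcal A$ be a set of $m\ge2$ actions and $\mathcal O$ a set of $N\ge3$ outcomes. The principal maximizes the expectation of $u:\mathcal O\to[0,1]$, whose scale is fixed by two reference outcomes with utilities $0$ and $1$.

A *question* shows the principal an outcome $x$ and a threshold $t$. She says whether she prefers $x$ to a lottery that gives the better reference outcome with probability $t$ and the worse one otherwise. This reveals $\mathbf 1[u(x)>t]$. When $t$ is uniform on $[0,1]$, the answer has mean $u(x)$, and we call it a *rating* of $x$. Questions can be asked only before the action is carried out. The mechanism has no other direct access to $u$.

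A state, drawn from a finite set under a common prior, determines the outcome distribution $q_a\in\Delta(\mathcal O)$ of each action. It also determines a signal $s_1$ for the *expert* and a signal $s_2$ for the *critic*. The mechanism does not know the prior. Until Section 3.3, both agents know $u$.

The expert commits to an action $a$, which nobody else needs to see. When it is carried out, the mechanism observes $o\sim q_a$. The agents communicate only through the mechanism. A joint scoring rule is *zero-sum* if the expert receives a score $S$ and the critic receives $-S$.

Let $a^*$ be an action maximizing expected utility given $s_1$, and let $V^*$ be the ex ante utility of taking $a^*$. The *regret* of a strategy profile is
$$R=V^*-E[u(o)].$$
If the action is chosen from $s_1$ and private randomness, then $R\ge0$, with equality exactly when an optimal action is taken with probability one.

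A profile of possibly mixed strategies is an *$\epsilon$-equilibrium* if no agent can raise its ex ante expected score by more than $\epsilon$. This covers agents who optimize imperfectly, as well as agents with outside interests of range at most $\epsilon$. A mechanism whose scores have been rescaled to $[0,1]$ has *margin* $\delta$ if every $\delta$-equilibrium has regret at most $1/4$. We write $\mathrm{TV}$ for total variation distance.

## 3 Theoretical Results

We first show why unequal information is a problem. Suppose an outcome is a success or failure together with one of two colors, and the principal cares only about success. Action $a_1$ succeeds with probability $0.6$, and its color is a fair coin. Action $a_2$ succeeds with probability $0.5$, and its color is a fair coin that only the expert has seen.

Use Hudson's mechanism with the log score, so that the most favorable prediction determines the action and each agent gets its score minus its opponent's. If both are honest, $a_1$ is taken and both get zero. If the expert instead reports a success probability of $0.7$ for $a_2$, along with the correct color, then $a_2$ is taken. The expert gains $\ln2\approx0.69$ on the color and loses about $0.09$ on the exaggeration. It profits by steering towards its informational advantage.

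We therefore change what the agents compete over. The **simulation rule** is as follows.

1. The expert commits to an action and names an imagined outcome $\hat o$.
2. The principal gives a rating $y\in\{0,1\}$ of $\hat o$.
3. The action is carried out, producing $o$.
4. The critic is shown $o$ or $\hat o$, each with probability $1/2$, and guesses which it is. It sees nothing else.
5. The expert receives $S=y+2$ if the guess is wrong, and $S=y-2$ if it is right.

A strategy for the critic is a *test* $r(s_2,x)\in[0,1]$, the probability of guessing "imagined" when shown $x$. The guess is right with probability $\frac12+\frac12E[r(s_2,\hat o)-r(s_2,o)]$, so
$$E[S]=E[u(\hat o)]-2E[r(s_2,\hat o)-r(s_2,o)].\tag{1}$$

**Condition 1.** *The critic's signal $s_2$ is a function of the expert's signal $s_1$.*

This includes a critic with no information at all. We will repeatedly use one standard fact about zero-sum games.

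**Lemma 1.** *Suppose the expert has a strategy that earns at least $V$ against every critic. Then in any $\epsilon$-equilibrium, the expert's strategy earns at least $V-2\epsilon$ against every critic.*

Proofs not given in the text are in Appendix A.

**Theorem 2.** *Under Condition 1, the simulation rule has an equilibrium. In every $\epsilon$-equilibrium,*
$$R+\mathrm{TV}\big((s_2,\hat o),(s_2,o)\big)\le2\epsilon,$$
*where the distance is between the distributions of the two pairs. In particular, every equilibrium takes an optimal action with probability one.*

*Proof.* Call the expert honest if it takes $a^*$ and draws $\hat o$ from $E[q_{a^*}\mid s_1]$. Then $(s_1,\hat o)$ and $(s_1,o)$ have the same distribution. By Condition 1, so do $(s_2,\hat o)$ and $(s_2,o)$. By (1), the honest expert earns exactly $V^*$ against every test.

Against the test $r=u/2$, the terms in $\hat o$ cancel from (1). Every expert strategy then earns $E[u(o)]\le V^*$. So the honest expert and this test form an equilibrium.

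Now fix any $\epsilon$-equilibrium. Let $B$ be the set of pairs that are more likely as values of $(s_2,\hat o)$ than as values of $(s_2,o)$. Against the test $r=(u+\mathbf 1_B)/2$, the expert's strategy earns
$$E[u(o)]-\mathrm{TV}\big((s_2,\hat o),(s_2,o)\big).$$
By Lemma 1, this is at least $V^*-2\epsilon$. $\square$

The intuition is that the critic only has to be suspicious of good news. If its suspicion is proportional to utility, whatever the expert gains from a flattering picture is lost by being caught. The only remaining way to score is to make the real outcome look suspiciously good.

Equilibrium forces this behavior. With an uninformed critic, the expert only imagines maximizers of $u-2r$, and $\hat o$ is distributed like $o$. Hence $2r$ equals $u$ up to a constant on all outcomes that occur. The critic's test becomes the utility function, although nobody reports it and the critic never sees a rating.

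If the critic knows some detail of the outcome that the expert does not, it can recognize imagined outcomes and Theorem 2 no longer applies. Our second mechanism removes the need to anticipate the outcome at all.

Label the outcomes by distinct strings in $\{0,1\}^\ell$, where $\ell=\lceil\log_2N\rceil$, and set $u=0$ on unused strings. Let $\mathbb F$ be a prime field with $4\ell+1\le|\mathbb F|\le8\ell+2$. The **audit rule** is as follows.

1. The expert commits to an action. The mechanism then announces a uniform threshold $t$. Let $b(x)=\mathbf 1[u(x)>t]$, and let $f:\mathbb F^\ell\to\mathbb F$ be the unique multilinear polynomial that agrees with $b$ on $\{0,1\}^\ell$.
2. The mechanism privately sends the critic two independent uniform points of $\mathbb F^\ell$. The critic privately states the value of $f$ at each.
3. One point and its stated value are chosen at random and shown to the expert, who may challenge them as described below. The other point $z$ and its stated value $c$ stay secret.
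4. The action is carried out. The mechanism draws a secret uniform $\lambda\in\mathbb F\setminus\{0\}$, and sends the expert $o$ and $v=(z-o)/\lambda$.
5. The expert either passes, receiving $0$, or submits a polynomial $g$ of degree at most $\ell$ with $g(0)=1$. In that case it receives $1$ if $g(\lambda)=c$, and $-1$ otherwise.

A challenge starts from the revealed claim $f(w)=e$, and treats each coordinate $i=1,\dots,\ell$ in turn. The critic states values $e_0,e_1$ of $f$ at the two points obtained by replacing $w_i$ with $0$ and with $1$. These must satisfy $(1-w_i)e_0+w_ie_1=e$. The expert picks one of the two claims, which becomes the current claim.

At the end $w\in\{0,1\}^\ell$, and at most one question to the principal reveals $b(w)$. The expert receives $3$ if the final claim is false and $-1$ if it is true. The score $S$ is the sum of the payments from the challenge and from step 5.

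**Theorem 3.** *For arbitrary signals $s_1$ and $s_2$, the audit rule has an equilibrium, and every $\epsilon$-equilibrium has $R\le2\epsilon$. Moreover, except with probability at most $4\epsilon$, the principal is asked nothing and $S=\mathbf 1[u(o)>t]$.*

The secret value $c$ acts as a fingerprint of the entire utility function. The threat of a challenge keeps it correct, and it later lets the expert prove that the real outcome was good. Apart from $t$, the messages take $O(\ell\log\ell)$ bits. The honest strategies require exact knowledge of $u$, and evaluating $f$ takes time polynomial in $N$.

### 3.1 Competition Is Necessary

The simulation rule has scores in $[-2,3]$, so it has margin $1/40$ under Condition 1. The audit rule has scores in $[-2,4]$ and margin $1/48$. Could a sufficiently clever mechanism do as well without an opponent?

A *single-objective mechanism* has one or more agents, all of whom know $u$ and $q$ and receive the same score in $[0,1]$. It can be any finite randomized protocol, with public or private messages both before and after the outcome. It may choose the action itself, including at random. Before acting, it may learn the exact value of $u$ at up to $k\ge1$ adaptively chosen outcomes. This also lets it estimate the utility of any reported distribution by sampling.

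**Theorem 4.** *Let $0<\delta\le1$. Suppose that under a single-objective mechanism, for every $u$ and $q$, every profile within $\delta$ of the highest achievable expected score has regret at most $1/4$. This holds in particular if the mechanism has margin $\delta$. Then*
$$\text{(a)}\quad\delta\le14\Big(\frac kN+\frac1m\Big),\qquad\qquad\text{(b)}\quad k>\frac\delta9\Big(\frac N3\Big)^{\delta/5}.$$
*Conversely, for $k\le N$ there is a single-objective mechanism with margin $k/(4N)$.*

By (a), once there are $28/\delta$ actions, the principal must evaluate at least $\delta N/28$ outcomes. She has to write down a constant fraction of her utility function. By (b), exploring every action does not rescue her even when there are only two. If outcomes are $\ell$-bit strings, both bounds are exponential in $\ell$.

The idea is that an agent can hide a bad, predictable outcome inside a good, diffuse prediction. To stop this, the mechanism must pay it an extra $\delta$ for owning up. We construct a long chain of environments in which the payment must rise at every step, which a bounded score cannot do.

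Hudson (2025) gives a uniqueness argument for zero-sum rules among symmetric ones. Theorem 4 is a different kind of necessity. It does not force scores to sum exactly to zero, but it rules out every shared objective without assuming symmetry or deterministic choice.

### 3.2 Limited Agents

Real agents learn over time and have imperfect models. What they show the principal may also influence the outcome directly. The simulation rule has a guarantee under all three complications.

A *plan* $\pi$ is a joint distribution of $(s_2,\hat o,o)$ that the expert can bring about, where $o$ may now depend on $\hat o$. Let $\Pi$ be any set of plans and $\mathcal R$ any set of tests. Write $S(\pi,r)$ for the right side of (1), and define
$$U(\pi)=E_\pi[u(o)],\qquad \mathrm{adv}(\pi)=\sup_{r\in\mathcal R}\big|E_\pi[r(s_2,\hat o)-r(s_2,o)]\big|.$$
So $\mathrm{adv}(\pi)$ measures only the simulation errors that the critic is able to detect.

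Suppose the agents play $\pi_j\in\Pi$ and $r_j\in\mathcal R$ in rounds $j=1,\dots,T$, with $u$ fixed. Let $\epsilon_1$ and $\epsilon_2$ be their average regrets in expected score, relative to the best fixed plan and test.

**Theorem 5.** *If some $r_0\in\mathcal R$ satisfies $|2r_0-u|\le\gamma$ everywhere, then for every $\pi\in\Pi$,*
$$\frac1T\sum_{j=1}^TU(\pi_j)\ge U(\pi)-4\,\mathrm{adv}(\pi)-4\gamma-\epsilon_1-\epsilon_2.$$

The critic's learning problem is ordinary classification of real against imagined outcomes, and uses no human feedback. It only needs a model class containing an approximation to $u/2$.

Self-fulfilling predictions are covered too. For a fixed signal $s_1$ and action, the map from $\hat o$ to the distribution of $o$ is a Markov chain on $\mathcal O$, so it has a stationary distribution. Under Condition 1, drawing $\hat o$ from it gives a plan with $\mathrm{adv}(\pi)=0$. Up to the remaining error terms, the principal does as well as under the best such plan in $\Pi$.

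The term $\mathrm{adv}(\pi)$ leaves some bias towards actions that are easy to simulate. We can remove it whenever the simulator merely covers the truth. Return to the case where $o$ depends only on the state and action. Say that $\pi$ is *$K$-covering* if, for all $s$ and $x$,
$$P_\pi(s_2=s,\ o=x)\le K\,P_\pi(s_2=s,\ \hat o=x).$$

In the **coverage rule**, the expert chooses a plan, a uniform $t$ is announced, and the principal reveals $b(\hat o)=\mathbf 1[u(\hat o)>t]$ to the mechanism. The critic is shown $\hat o$ with probability $K/(K+1)$ and $o$ otherwise, and states whether its utility exceeds $t$. The expert receives $K+1$ if the critic says yes to $o$, or wrongly says no to $\hat o$. Otherwise it receives $0$. Imagined outcomes here play the role of hidden test questions.

**Theorem 6.** *Let the expert be restricted to any set of plans, and let the critic be unrestricted. Every $\epsilon$-equilibrium of the coverage rule has $E[u(o)]\ge U(\pi)-2\epsilon$ for every available $K$-covering plan $\pi$. If one such plan takes $a^*$, an equilibrium exists and every equilibrium has zero regret.*

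The price is a score range of $K+1$, and hence a margin of order $1/K$.

### 3.3 Other Preferences

The agents need not know $u$, provided they are equally ignorant. Suppose $u$ is drawn from a finitely supported common prior, independently of the state, and only the principal sees it. Before choosing its action, the expert may hold a conversation with her in some fixed finite format. Her replies depend only on $u$, the conversation so far, and her own randomness. The critic sees the transcript.

Let $V^\dagger$ be the highest expected utility that any expert strategy could deliver. This is the value of an assistance game (Hadfield-Menell et al. 2016) with the principal's replies held fixed, and it is what a perfectly aligned expert would achieve.

**Theorem 7.** *Under Condition 1, the conversation followed by the simulation rule has an equilibrium, and every $\epsilon$-equilibrium has $E[u(o)]\ge V^\dagger-2\epsilon$.*

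One extra question thus makes a score-maximizing expert as useful as an aligned one, including in its choice of what to ask.

Finally, suppose that the principal can evaluate whole distributions, as in Hudson (2025), using a function $F:\Delta(\mathcal O)\to[0,1]$ known to both agents. Assume $|F(p)-F(p')|\le L\cdot\mathrm{TV}(p,p')$. We modify the simulation rule so that the expert reports a distribution $p$, the rating has mean $F(p)$, and the mechanism draws $\hat o$ from $p$. The critic also sees $p$, and the stake on its guess is $L+1$ in place of $2$. Let $\bar q$ be the true distribution of $o$ conditional on the report $p$.

**Theorem 8.** *With an uninformed critic, the modified rule has an equilibrium. In every $\epsilon$-equilibrium,*
$$E[\mathrm{TV}(p,\bar q)]\le2\epsilon\qquad\text{and}\qquad E[F(\bar q)]\ge E\Big[\max_aF\big(E[q_a\mid s_1]\big)\Big]-2\epsilon.$$

For nonconvex $F$, the expert may mix actions or pool signals in order to do better than this benchmark. The guarantee concerns the outcome distribution conditional on its report.

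## 4 Discussion

In Hudson (2025), the competitor is a second expert on the world. Our results show that it can instead be an expert on the principal alone. They also show that when outcomes are numerous, few can be evaluated, and incentives must be robust, some competitor is needed.

Several limitations remain. We use the expert's information and do not pool it with the critic's. The imagined outcome in Theorem 2 is guaranteed to be accurate only conditional on what the critic knows. Hudson's result allows arbitrary ordinal preferences, while ours need expected utility or a Lipschitz representation. We also assume that the agents do not collude, and that the action cannot tamper with the critic or with the mechanism's observation of the outcome.

The main open question is whether one mechanism can have both the efficiency of the simulation rule and the audit rule's independence from what the agents can foresee, under natural assumptions on $u$.

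## Appendix A: Proofs

### Main Results

**Proof of Lemma 1.** The equilibrium score is at least $V-\epsilon$, since the expert could switch to the given strategy. No deviation by the critic lowers it by more than a further $\epsilon$. $\square$

**Proof of Theorem 3.** Call the critic honest if it always states true values of $f$. In step 5, let $h(X)=f(o+Xv)$. This polynomial has degree at most $\ell$, with $h(0)=b(o)$ and $h(\lambda)=f(z)$. Call the expert honest if it does the following:

- it takes $a^*$;
- it challenges exactly when the revealed value is false, and then always picks a false claim;
- it submits $h$ when $b(o)=1$, and passes otherwise.

By multilinearity, the true values at the two points of a challenge round satisfy the required equation with the true value of $f(w)$. So an honest critic keeps a true claim true. If the current claim is false, at least one of $e_0,e_1$ is false, so an honest expert can keep it false.

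The action is fixed before $t$ and the two points are drawn. Hence the distribution of $o$ does not depend on the critic's strategy, and $E[b(o)]=E[u(o)]$.

*First, we bound the score against the honest critic.* Any challenge costs the expert $1$. Everything the expert sees before step 5, other than $v$, is independent of $(z,\lambda)$. Conditional on that information and on any value of $\lambda$, the vector $v=(z-o)/\lambda$ is uniform. So $\lambda$ remains uniform on $\mathbb F\setminus\{0\}$ given the expert's whole view.

A polynomial $g\ne h$ agrees with $h$ on at most $\ell$ of these $|\mathbb F|-1\ge4\ell$ values. Submitting it therefore earns at most $\frac14-\frac34=-\frac12$ in expectation. Submitting $h$ is allowed only if $b(o)=1$, and earns $1$. Thus the honest response in step 5 earns $b(o)$, and any other earns at most $b(o)-\frac12$ in expectation.

Let $\beta$ be the probability that the expert, facing the honest critic, challenges or responds dishonestly in step 5. Then
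$$E[S]\le E[u(o)]-\beta/2.\tag{2}$$

*Next, we bound the score of the honest expert.* Let $\phi$ be the expected number of false values the critic states in step 2. This does not depend on the expert's strategy. The revealed and secret values are each false with probability $\phi/2$. A false revealed value earns the honest expert $3$, and a false secret value costs it at most $2$. So
$$E[S]\ge V^*+3\phi/2-2\phi/2=V^*+\phi/2.\tag{3}$$

By (2) and (3), honest play is an equilibrium. In any $\epsilon$-equilibrium, each agent could switch to honesty, so the expected score is at least $V^*+\phi/2-\epsilon$ and at most $E[u(o)]-\beta/2+\epsilon$. Therefore
$$R+(\phi+\beta)/2\le2\epsilon.$$

Finally, run the expert's strategy against the actual critic and against the honest critic, using the same randomness. Except with probability $\phi+\beta\le4\epsilon$, both values stated by the actual critic are true, and in the second run the expert neither challenges nor responds dishonestly. The two runs then coincide, no question is asked, and $S=b(o)$. $\square$

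### Necessity Proofs

An *instance* is a pair $I=(u,q)$. It is *sharp* if one action, called good, has expected utility $1$ and all others have expected utility $0$.

A profile $\sigma$ specifies how the agents respond to messages, so it can be run on any instance. A *play* consists of all messages, evaluations of $u$, the action, the outcome and the score. Let $W(\sigma,I)$ be the expected score, and $W(I)=\sup_\sigma W(\sigma,I)$. Any $\sigma$ with $W(\sigma,I)\ge W(I)-\delta$ is a $\delta$-equilibrium, which justifies the remark on margins in Theorem 4.

**Lemma 9.** *Let $I_0,\dots,I_J$, with $J\ge1$, be a finitely supported random sequence of sharp instances in which the good action changes at every step. Suppose that for every $j<J$, every value of $I_j$, and every $\sigma$, the following two distributions are within total variation $\rho$: the play of $\sigma$ on $I_j$, and the play of $\sigma$ on $I_{j+1}$, averaged over $I_{j+1}$ given $I_j$. Then, under the hypothesis of Theorem 4, $\delta\le4\rho+2/J$.*

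*Proof.* Condition on $I_j$, and let $a$ be its good action. For $0<\eta\le\delta$, choose $\sigma$ with $W(\sigma,I_j)\ge W(I_j)-\eta$. It takes $a$ with probability at least $3/4$ on $I_j$. So on $I_{j+1}$ it takes $a$ with average probability at least $3/4-\rho$.

Let $\theta$ be the probability of drawing an $I_{j+1}$ on which $\sigma$ takes $a$ with probability above $1/4$. Then $\theta+(1-\theta)/4\ge3/4-\rho$, so $\theta\ge2/3-4\rho/3$.

On each such instance, $\sigma$ has regret above $1/4$, and therefore $W(I_{j+1})>W(\sigma,I_{j+1})+\delta$. On all others, $W(I_{j+1})\ge W(\sigma,I_{j+1})$. The average of $W(\sigma,I_{j+1})$ is at least $W(I_j)-\eta-\rho$. Letting $\eta\to0$ and using $\delta\le1$,
$$E[W(I_{j+1})\mid I_j]\ge W(I_j)-\rho+\delta\theta\ge W(I_j)+\tfrac23\delta-\tfrac73\rho.$$
Taking expectations and summing over $j$ gives $J(\frac23\delta-\frac73\rho)\le1$, since $W\in[0,1]$. The claim follows. $\square$

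**Proof of Theorem 4.** Throughout, reserve one outcome $\bot$ with $u(\bot)=0$.

*Part (a).* Let $J=\lfloor\min(m,N)/2\rfloor$. The instance $I_j$ has a set $G$ of $N-1-j$ outcomes with utility $1$, and all other outcomes have utility $0$. Its actions are of three kinds:

- The good action $a$ gives a uniform outcome in $G$.
- Each of $j$ *spent* actions gives a fixed outcome outside $G\cup\{\bot\}$.
- The remaining $m-1-j$ *idle* actions give $\bot$.

To form $I_{j+1}$, independently draw a uniform $x\in G$ and a uniform idle action $a'$. Set $u(x)=0$, and make $a$ a spent action that gives $x$. Make $a'$ the good action, uniform on $G\setminus\{x\}$. For $j<J$, we have $|G|\ge\max(2,N/2)$ and at least $m/2$ idle actions, so this is well defined.

Run $\sigma$ on $I_j$ and on $I_{j+1}$ with the same randomness. Up to the choice of action, the first run is independent of $(x,a')$. It evaluates $u(x)$ with probability at most $2k/N$, and chooses $a'$ with probability at most $2/m$. If it does neither, the two runs agree up to and including the action.

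Any action other than $a$ and $a'$ has the same outcome in both instances. If the first run takes $a$, we use $x$ as its outcome. This gives the correct distribution, because $x$ is uniform on $G$ and independent of that run so far. It is also the outcome of $a$ in $I_{j+1}$. Since $u$ is never consulted again, the runs then agree to the end.

Lemma 9 therefore applies with $\rho=2k/N+2/m$. As $J\ge\min(m,N)/3$ and $k\ge1$,
$$\delta\le\frac{8k}N+\frac8m+\frac6{\min(m,N)}\le14\Big(\frac kN+\frac1m\Big).$$

*Part (b).* Let $B=\lceil8k/\delta\rceil\le9k/\delta$ and $J=\lfloor\log_B(N/3)\rfloor$. First suppose $J\ge1$.

In $I_j$, actions $a_1$ and $a_2$ give uniform outcomes in disjoint sets $X_1$ and $X_2$, each of size $B^{J-j}$ and not containing $\bot$. Utility is $1$ on one set and $0$ on the other. Any further actions give $\bot$. There is room for this because $2B^J+1\le N$.

To form $I_{j+1}$, replace each $X_i$ by a uniformly random subset $X_i'$ of size $|X_i|/B$, and flip the value of $u$ on $X_1'\cup X_2'$. This swaps the good action.

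Couple the two runs as before. Each fixed outcome lies in $X_1'\cup X_2'$ with probability at most $1/B$, so the first run evaluates a flipped outcome with probability at most $k/B$. If it takes $a_i$, draw the outcome uniformly from $X_i'$. This draw is uniform on $X_i$ and independent of the first run so far, so it is valid for both runs.

Lemma 9 gives $\delta\le4k/B+2/J\le\delta/2+2/J$. Hence $J\le4/\delta$, which also holds if $J=0$. Then
$$N/3<B^{J+1}\le(9k/\delta)^{5/\delta},$$
and rearranging gives (b).

*Converse.* Secretly evaluate $u$ on a uniformly random set of $k$ outcomes, and let one agent choose the action. Pay it $u(o)$ if $o$ is in the set, and $0$ otherwise. Its expected score is $(k/N)E[u(o)]$, so any strategy within $k/(4N)$ of optimal has regret at most $1/4$. $\square$

### Limited Agent Proofs

**Proof of Theorem 5.** Let $e=u-2r_0$. By (1), for every plan,
$$S(\pi,r_0)=U(\pi)+E_\pi[e(s_2,\hat o)-e(s_2,o)].$$
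So $|S(\pi,r_0)-U(\pi)|\le2\gamma$. Also by (1), $|S(\pi,r)-S(\pi,r_0)|\le4\,\mathrm{adv}(\pi)$ for every $r\in\mathcal R$. Using the two regret bounds in the usual way (Freund and Schapire 1999),
$$
\begin{aligned}
\frac1T\sum_jU(\pi_j)+2\gamma&\ge\frac1T\sum_jS(\pi_j,r_0)\ge\frac1T\sum_jS(\pi_j,r_j)-\epsilon_2\\
&\ge\frac1T\sum_jS(\pi,r_j)-\epsilon_1-\epsilon_2\\
&\ge U(\pi)-2\gamma-4\,\mathrm{adv}(\pi)-\epsilon_1-\epsilon_2.\qquad\square
\end{aligned}
$$

**Proof of Theorem 6.** Let $r(x)$ be the probability that the critic says yes to $x$, suppressing its dependence on $s_2$ and $t$. The expected score is
$$E[r(o)]+K\,E\big[b(\hat o)(1-r(\hat o))\big].$$
Against $r=b$, every plan earns $E[u(o)]$.

Now take a $K$-covering plan $\pi$. The function $b(1-r)$ is nonnegative, and $t$ is independent of $(s_2,\hat o,o)$. So against any $r$, the plan earns at least
$$E_\pi\big[r(o)+b(o)(1-r(o))\big]\ge E_\pi[b(o)]=U(\pi).$$
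Applying Lemma 1 with the critic $r=b$ gives the first claim. If $U(\pi)=V^*$, then $\pi$ and $r=b$ form an equilibrium, and the first claim gives zero regret in all equilibria. $\square$

### Other Preference Proofs

**Proof of Theorem 7.** Let $w$ consist of the state and the expert's private randomness, and let $h$ be the transcript. The probability of $h$ given $(u,w)$ is a product of two factors. One is the probability of the principal's replies, which depends only on $(h,u)$. The other indicates whether the expert would send its messages, and depends only on $(h,w)$.

Since $u$ and $w$ are independent, they remain independent given $h$. Moreover, $u_h=E[u\mid h]$ does not depend on the expert's strategy. The pair $(\hat o,o)$ is generated from $(w,h)$ and fresh randomness. Hence $E[y]=E[u_h(\hat o)]$ and $E[u(o)]=E[u_h(o)]$.

Against the test $u_h/2$, every expert strategy therefore earns $E[u(o)]\le V^\dagger$.

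Let the expert follow a strategy attaining $V^\dagger$, and draw $\hat o$ from the distribution of $o$ given $(s_1,h,a)$. By Condition 1, $(s_2,h,\hat o)$ and $(s_2,h,o)$ have the same distribution. This strategy earns $V^\dagger$ against every test. So an equilibrium exists, and Lemma 1 gives the bound. $\square$

**Proof of Theorem 8.** We use concavification (Kamenica and Gentzkow 2011) and its dual prices (Dworczak and Martini 2019). A test now assigns a vector $r_p\in[0,1]^{\mathcal O}$ to each report, and
$$E[S]=E\big[F(p)-(L+1)\,r_p\cdot(p-\bar q)\big].\tag{4}$$

Let $\Sigma$ be the set of values of $s_1$ with positive probability, and $\mu$ their distribution. For $\nu\in\Delta(\Sigma\times\mathcal A)$, let $\nu_\Sigma$ be its marginal on $\Sigma$, and let
$$q_\nu=\sum_{s,a}\nu(s,a)\,E[q_a\mid s_1=s].$$
Let $C$ be the maximum of $\sum_jw_jF(q_{\nu_j})$ over finite mixtures with $\sum_jw_j(\nu_j)_\Sigma=\mu$. It is attained, because the set of pairs $(\nu_\Sigma,F(q_\nu))$ is compact and so has a compact convex hull. Mixtures of point masses show that $C\ge E[\max_aF(E[q_a\mid s_1])]$.

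As a function of the marginal, this maximum is concave, and $\mu$ is in the relative interior of $\Delta(\Sigma)$. So there is a supporting vector $\psi\in\mathbb R^\Sigma$ with
$$\psi\cdot\mu=C,\qquad F(q_\nu)\le\psi\cdot\nu_\Sigma\quad\text{for all }\nu.\tag{5}$$

Fix an optimal mixture. On signal $s$, let the expert draw $(j,a)$ with probability $w_j\nu_j(s,a)/\mu(s)$, take $a$, and report $q_{\nu_j}$. Then $\bar q=p$, so by (4) it earns $C$ against every test.

Next we construct the critic's equilibrium strategy. For fixed $p$, define
$$\Phi(\nu,r)=F(p)-(L+1)\,r\cdot(p-q_\nu)-\psi\cdot\nu_\Sigma.$$
By the Lipschitz condition and (5),
$$\min_r\Phi(\nu,r)=F(p)-(L+1)\mathrm{TV}(p,q_\nu)-\psi\cdot\nu_\Sigma\le0.$$
The function $\Phi$ is affine in each argument. By the minimax theorem, some $r_p$ satisfies $\Phi(\nu,r_p)\le0$ for all $\nu$. The set of such vectors is convex and has a closed graph in $p$, so choosing the one of least norm is measurable. Taking $\nu$ to be a point mass shows that any report and action earn at most $\psi(s_1)$ against this test. The test thus holds the expert to $C$, and an equilibrium exists.

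Finally, fix an $\epsilon$-equilibrium and use the test $r_p(x)=\mathbf 1[p(x)>\bar q(x)]$. By Lemma 1, (4), and the Lipschitz condition,
$$C-2\epsilon\le E[F(p)-(L+1)\mathrm{TV}(p,\bar q)]\le E[F(\bar q)]-E[\mathrm{TV}(p,\bar q)].$$
We have $\bar q=q_\nu$, where $\nu$ is the distribution of $(s_1,a)$ given $p$. So (5) gives $E[F(\bar q)]\le C$. Both claimed inequalities follow. $\square$
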